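# The Trimmed Lasso and the Clipped Lasso: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Every clipped Lasso estimator is a trimmed Lasso estimator, and Bertsimas, Copenhaver and Mazumder gave a $2\times2$ example in which the converse fails. We ask how many trimmed Lasso estimators the clipped Lasso reaches on typical data. For a Gaussian design with $n$ observations and a $K$-sparse signal in the support recovery regime, we show the following:

1. There are $K+1$ trimmed Lasso estimators from the Lasso to oracle least squares. If the nonzero coefficients have equal magnitude, the clipped Lasso reaches $\min\{K,\sqrt n\}$ of them, up to logarithmic factors in both directions. We also find the count for Gaussian magnitudes.
2. No concave separable penalty reaches any of the others, even if it is chosen after seeing the data.
3. When $s$ coordinates change status at a breakpoint of this part of the clipped Lasso path, the number of unpenalized coordinates changes by at most about $\sqrt s$. This cancellation determines the exponent.

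## 1 Introduction

A sparse estimator can be tuned by fixing the number of variables exempt from shrinkage, or by putting a price on each exemption. The first method is known to produce more models. Our aim is to find out how many more.

### Context

Let $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$, and let $T_k(\beta)$ be the sum of the $p-k$ smallest magnitudes of $\beta$. The trimmed Lasso [3] and the clipped Lasso [20] are
$$\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda T_k(\beta),\tag{TL$_{\lambda,k}$}$$
$$\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\mu\sum_i\min\{\gamma|\beta_i|,1\}.\tag{CL$_{\mu,\gamma}$}$$
Fix $\lambda$, and let $Z_k$ be the optimal value of the first problem. We call the level $k$ *attained* if a solution of $(\mathrm{TL}_{\lambda,k})$ solves $(\mathrm{CL}_{\mu,\gamma})$ for some $\mu,\gamma>0$.

In [3, Section 4], the clipped penalty is written as $\min_j\{\mu j+\mu\gamma T_j(\beta)\}$. This links attainment to convexity of the sequence $(Z_k)$, and Example 4.4 there exhibits a level that is missed. For an orthonormal design no level is missed. These results leave open whether missed levels are rare or usual.

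### Earlier work

Recovery guarantees for the trimmed Lasso appear in [1, 19]. The relation between $\ell_0$ penalties and cardinality constraints is described for fixed data by Soussen et al. [17] and Nikolova [14], and recent path algorithms are given in [9]. These works do not determine the number of attained levels for a random design.

The closest quantitative work is in physics. By the replica method, Le Doussal, Müller and Wiese [11] predict magnetization jumps of order up to $\sqrt m$ in the Sherrington–Kirkpatrick model on $m$ spins, caused by field changes of order $1/\sqrt m$. Their interpretation treats the magnetization difference of two competing states as a centered Gaussian, with variance proportional to the number of flipped spins. Our main technical step proves a tail bound of this form in the regression problem.

### What this paper is about

Let $y=X\beta^0+\varepsilon$, where $X$ has independent $N(0,1/n)$ entries and $\varepsilon\sim N(0,I)$. The signal $\beta^0$ is supported on a fixed set $A$ of size $K$, and its entries there are independent $N(B,\tau^2)$. The objects $X,\varepsilon,\beta^0$ are independent. Any fixed sign pattern reduces to this one by changing signs of columns, and $\tau=0$ gives equal magnitudes.

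With $L=\log(np)$ and a large absolute constant $C_0$, we assume
$$C_0\sqrt L\le\lambda\le L,\qquad B\ge C_0(\lambda+\tau\sqrt L),\qquad 0\le\tau\le n,\qquad 1\le K\le n/L^8.\tag{1}$$
In particular, $p$ may be much larger than $n$. Let $N$ be the number of attained levels in $\{0,\dots,K\}$, and let $S_k$ index the $k$ largest magnitudes of the solution at level $k$. Put
$$k_*=\frac{\sqrt{n(1+\tau^2)}}{\lambda}.$$

**Theorem 1.1.** *There is an absolute constant $C$ such that the following hold under (1) for all large $n$.*

*(a) $\mathbb EN\le CL^{7/2}k_*$.*

*(b) With probability at least $1-1/n$, any two consecutive attained levels $j<k\le K$ satisfy*
$$k-j\le C\sqrt{L\,|S_j\triangle S_k|},\qquad |S_j\triangle S_k|\le CL(1+K/k_*)^2,$$
*and $N\ge\min\{K,k_*\}/(CL)$.*

By Markov's inequality, $N$ therefore equals $\min\{K,k_*\}$ up to powers of $L$, with probability tending to one. When $K\ge k_*$, the theorem gives two more orders in the same sense. The largest gap between attained levels is $K/k_*$, and the largest number of coordinates changing status at once is $(K/k_*)^2$.

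The scale $k_*$ has a simple meaning. The least squares coefficients have spread $\sqrt{1+\tau^2}$, and releasing one coefficient from the penalty moves each of the others by about $\lambda/\sqrt n$. The ratio of these lengths is $k_*$.

### Paper structure

Section 2 reduces the problem to an Ising model and treats general concave penalties. Section 3 develops a formula for counting breakpoints. Section 4 proves the square-root cancellation, and Section 5 deduces Theorem 1.1. Two supporting lemmas are proved in the appendix.

Throughout, $c,C$ are positive absolute constants and $n$ is large. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1_I$ for the indicator of a set $I$, and $E^\circ$ for a matrix $E$ with its diagonal set to zero.

## 2 Structural properties

In this section we identify the attained levels with the ground states of a quadratic function of $K$ signs. Set $G=X_A'X_A$ and $E=G^{-1}-I$.

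### 2.1 Reduction to the true support

For $S\subseteq A$, define
$$F(S)=\min_{\beta\in\mathbb R^A}\ \tfrac12\|y-X_A\beta\|^2+\lambda\sum_{i\in A\setminus S}\beta_i.\tag{2}$$
The following lemma is proved in the appendix.

**Lemma 2.1.** *With probability at least $1-n^{-5}$, the following hold.*

*(a) For each $k\le K$, the problem $(\mathrm{TL}_{\lambda,k})$ has a unique solution $\beta^k$, positive on $A$ and zero elsewhere. The set $S_k$ uniquely minimizes $F$ over the $k$-subsets of $A$, and $F(S_k)=Z_k$.*

*(b) For each $k\le K$, we have $\|E\mathbf 1_{A\setminus S_k}\|_\infty\le C\lambda\sqrt{K/n}$.*

*(c) For some $\mu_0>0$, we have $Z_{k-1}-Z_k>\mu_0$ when $1\le k\le K$, and $Z_K-Z_k\le\mu_0(k-K)$ when $k>K$.*

It follows that $N$ also counts the estimators reached by all concave separable penalties together, including MCP, SCAD and $\ell_q$.

**Proposition 2.2.** *On the event of Lemma 2.1, the following are equivalent for $k\le K$:*

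*(i) the level $k$ is attained;*

*(ii) $\beta^k$ minimizes $\frac12\|y-X\beta\|^2+\sum_i\rho(|\beta_i|)$ for some concave $\rho:[0,\infty)\to\mathbb R$;*

*(iii) $k$ minimizes $Z_j+\mu j$ over $0\le j\le K$ for some real $\mu$.*

*Proof.* Clearly (i) implies (ii). Condition (iii) always holds for $k=0,K$, so assume (ii) with $0<k<K$. Optimality and concavity force $\rho$ to be differentiable at each $\beta_i^k$, $i\in A$, with derivative $X_i'(y-X\beta^k)$. This derivative is $0$ on $S_k$ and $\lambda$ on $A\setminus S_k$.

Tangents to $\rho$ of equal slope coincide, so we may write these two tangents as $a+\mu$ and $a+\lambda v$. Both lie above $\rho(v)$. Comparing $\beta^k$ with $\beta^j$, which has the same support, gives $Z_k+\mu k\le Z_j+\mu j$.

Now assume (iii). If $k<K$ then $\mu>\mu_0$, and if $k=K$ we may take $\mu=\mu_0$. By Lemma 2.1(c), $k$ minimizes $Z_j+\mu j$ over all $j\le p$. The representation of the clipped penalty in Section 1 shows that $\beta^k$ solves $(\mathrm{CL}_{\mu,\lambda/\mu})$. ∎

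### 2.2 An Ising viewpoint

Let $b=G^{-1}X_A'y$ and $z=\mathbf 1_{A\setminus S}$. Completing the square in (2) gives
$$F(S)=F(A)+\lambda z'b-\tfrac12\lambda^2z'G^{-1}z.$$
Encode $S$ by $\sigma=\mathbf 1-2z\in\{\pm1\}^A$, and put
$$\kappa=\frac1{1+\tau^2},\qquad\omega=\frac{\lambda\sqrt\kappa}2,\qquad\zeta=\sqrt\kappa\,(b-B\mathbf 1),\qquad t=\sqrt\kappa\Big(\frac\mu\lambda+\frac\lambda2-B\Big).$$
Minimizing $F(S)+\mu|S|$ is then the same as maximizing
$$\mathcal H_t(\sigma)=\langle\zeta-\omega E\mathbf 1-t\mathbf 1,\sigma\rangle+\tfrac\omega2\sigma'E\sigma.$$

Given $E$, the vector $\zeta$ is $N(0,I+\kappa E)$. The inverse Wishart formula shows that $(\zeta,E)$ has density $e^{-V}$ on $I+E\succ0$, where
$$\begin{aligned}V(\zeta,E)={}&\tfrac12\zeta'(I+\kappa E)^{-1}\zeta+\tfrac n2\operatorname{tr}(I+E)^{-1}\\&+\tfrac{n+K+1}2\log\det(I+E)+\tfrac12\log\det(I+\kappa E)+\text{const}.\end{aligned}\tag{3}$$

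Write $\sigma^D$ for $\sigma$ with the signs in $D$ reversed.

**Definition 2.3.** A pair $(\sigma,D)$ is a *jump* if $\Delta:=\sum_{i\in D}\sigma_i>0$ and both $\sigma$ and $\sigma^D$ maximize $\mathcal H_t$ for some $t$.

This $t$ is unique, and $\Delta$ is the difference between the two levels. Since $\zeta$ has a density, each level almost surely has one best sign vector, so there are at most $(K+1)^2$ jumps. On the event of Lemma 2.1, consecutive attained levels lie on a common edge of the lower convex hull of $(Z_k)_{k\le K}$. They therefore form a jump.

We need the following properties of $E$, also proved in the appendix. We call a matrix with these properties *typical*.

**Lemma 2.4.** *With probability at least $1-n^{-5}$, we have $\|E\|\le\delta:=CL^{-7/2}$, and every $M\subseteq A$ of size $m$ satisfies:*

*(a) $\|E^\circ_{MM}\|\le C\sqrt{mL/n}$;*

*(b) if $m\ge CL$, then for every sign vector $\sigma$ there is a nonempty $I\subseteq M$ with $\sigma_I'E^\circ_{II}\sigma_I\ge c|I|\sqrt{m/(nL)}$.*

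Let $\mathcal G$ be the event that Lemmas 2.1 and 2.4 hold and that
$$\|\zeta\|_\infty\le C\sqrt L,\qquad\|E(I+\kappa E)^{-1}\zeta\|_\infty\le C\delta\sqrt L.\tag{4}$$
Gaussian tail bounds conditional on $E$ give $\mathbb P(\mathcal G^c)\le3n^{-5}$.

## 3 Counting jumps

We now express the expected number of jumps as a sum of integrals over convex sets.

### 3.1 A change of variables

We use the gauge transformation of spin glass theory [15]. For fixed $t$ and $\sigma$, set
$$f_i=\sigma_i(\zeta-\omega E\mathbf 1-t\mathbf 1)_i,\qquad J_{ij}=\sigma_i\sigma_jE_{ij},\qquad x=f+\omega J^\circ\mathbf 1.$$
The function $V$ is invariant under signed permutations. Thus $(f,J)$ has density $e^{-V_\sigma}$, where
$$V_\sigma(f,J)=V\big(f+(tI+\omega J)\sigma,\ J\big).$$
Moreover,
$$\tfrac12\big(\mathcal H_t(\sigma)-\mathcal H_t(\sigma^I)\big)=g_I(f,J):=\sum_{i\in I}x_i-\omega\mathbf 1_I'J^\circ\mathbf 1_I.$$
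The linear forms $g_I$ depend on neither $\sigma$ nor $t$. We call $x_i=g_{\{i\}}$ the *margins* of $\sigma$.

For nonempty $D$, define the compact convex set
$$\mathcal F_D=\{(f,J):\ g_D=0,\ \ g_I\ge0\text{ for all }I,\ \ \|J\|\le\delta,\ \ \|f\|\le L\sqrt K\}.$$

On $\mathcal G$, every jump has $|t|\le t_0:=C\sqrt L$ and $(f,J)\in\mathcal F_D$. To see this, note that
$$\sigma_ix_i=\zeta_i-t-2\omega(Ez)_i-\omega E_{ii}\sigma_i.$$
For a maximizer, the last two terms are $O(L^{-2})$ by Lemmas 2.1(b) and 2.4. The two maximizers have nonnegative margins and opposite signs on $D$. Hence $|\zeta_i-t|\le1$ for $i\in D$, and (4) gives both claims.

Fix $i_0\in D$, and parametrize the hyperplane $g_D=0$ by $J$ and $(f_i)_{i\ne i_0}$. Let $\mathsf m_{t,\sigma,D}$ be the measure on $\mathcal F_D$ with density $e^{-V_\sigma}$ in these coordinates. It does not depend on $i_0$. The next lemma is an elementary case of the Kac–Rice formula [2].

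**Lemma 3.1.** *If $\Delta>0$ and $\Phi(t,f,J)\ge0$ is measurable, then*
$$\mathbb E\big[\Phi;\ (\sigma,D)\text{ is a jump with }(f,J)\in\mathcal F_D\big]=\Delta\iint\Phi\,d\mathsf m_{t,\sigma,D}\,dt.$$

*Proof.* Fix $E$ and $(\zeta_i)_{i\ne i_0}$. The equation $g_D=0$ makes $\zeta_{i_0}$ an affine function of $t$ with slope $\pm\Delta$. Substitute $t$ for $\zeta_{i_0}$ in the integral. ∎

### 3.2 The total mass

The next proof combines two known ideas. One is the boundary term in Stein's identity for discontinuous estimators [12, 18]. The other is the stability argument showing that a spin glass has few small local fields, reviewed in [13].

**Lemma 3.2.** *For every $t$, summing over all $\sigma$ and all nonempty $D$,*
$$\sum_{\sigma,D}\mathsf m_{t,\sigma,D}(\mathcal F_D)\le CK,\qquad\sum_{\sigma,D}\sqrt{|D|}\ \mathsf m_{t,\sigma,D}(J\text{ typical})\le CL^{5/2}k_*.$$

*Proof.* Let $\phi\ge0$ be smooth on $[0,\infty)$, with $\phi$ and $\phi'$ bounded. For fixed $J$ and $\sigma$, apply the divergence theorem to the field $e^{-V_\sigma}(\phi(x_i))_i$ on the polyhedron $\{f:g_I\ge0\text{ for all }I\}$. The face $g_D=0$ has inward unit normal $\mathbf 1_D/\sqrt{|D|}$, and its surface measure is $\sqrt{|D|}$ times our coordinate measure.

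Sum over $\sigma$, and integrate over a set $\mathcal E$ of matrices of norm at most $\delta$ that is invariant under sign conjugation. This gives
$$\sum_{\sigma,D}\int_{J\in\mathcal E}\sum_{i\in D}\phi(x_i)\,d\mathsf m_{t,\sigma,D}\le\mathbb E\Big[\sum_i|\phi'(x_i)|+2\|\phi(x)\|\,\|\zeta\|;\ E\in\mathcal E\Big].\tag{5}$$
On the right, $x$ is the margin vector of the maximizer of $\mathcal H_t$. Taking $\phi=1$ proves the first bound.

For the second, let $\mathcal E$ consist of the typical matrices. Put $u=\omega/\sqrt n=1/(2k_*)$ and $\phi(v)=1/(v+u)$. Apply Lemma 2.4(b) to the $m$ smallest margins. Since $g_I\ge0$, the $m$th smallest margin is at least $cu\sqrt{m/L}$ whenever $m\ge CL$. Therefore
$$\sum_i|\phi'(x_i)|=\|\phi(x)\|^2\le\sum_{m\le K}\frac{CL}{u^2m}\le\frac{CL^2}{u^2}.$$
As $\sqrt K\le1/u$, the right side of (5) is at most $CL^2/u^2$.

On $\mathcal F_D$, with $s=|D|$, the equation $g_D=0$ and Lemma 2.4(a) give
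$$\sum_{i\in D}x_i\le Csu\sqrt{sL}.\tag{6}$$
By Cauchy–Schwarz, $\sum_{i\in D}\phi(x_i)\ge c\sqrt{s/L}/u$. Substitution in (5) completes the proof. ∎

## 4 Cancellation within a jump

Lemma 3.1 weights a jump by $\Delta$, whereas Lemma 3.2 controls the weight $\sqrt{|D|}$. We now compare the two.

**Theorem 4.1.** *With probability at least $1-n^{-2}$, every jump satisfies $\Delta\le C\sqrt{L|D|}$.*

Fix $|t|\le t_0$, a set $D$ of size $s$, and the signs of $\sigma$ outside $D$. We call the $2^s$ remaining choices of $\sigma$ a *family*. Their measures all live on $\mathcal F_D$, and we may assume that they are nonzero. Let $\nu_\sigma$ be $\mathsf m_{t,\sigma,D}$ normalized to a probability measure.

By permutation symmetry, the mass of $\mathsf m_{t,\sigma,D}$ depends only on the number $r$ of positive signs in $D$. Call it $W_r$, and put $w_r=\binom srW_r$. Note that $\Delta=2r-s$. Conjugating $(f,J)$ by the sign change on $D$ preserves $\mathcal F_D$ and exchanges $V_\sigma$ with $V_{\sigma^D}$. Hence
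$$w_r=w_{s-r}.\tag{7}$$
We will show that, outside a negligible set of families, this symmetric sequence is strongly log-concave in its middle range.

### 4.1 Convexity of the potential

Gradients and Lipschitz constants will refer to the norm $(\|f\|^2+n\|J\|_F^2)^{1/2}$. Put $P=(I+\kappa J)^{-1}$ and $\Lambda=tI+\omega J$.

Consider a direction $(v,Y)$ at a point of $\mathcal F_D$. The first term of (3) contributes $a'Pa$ to the second derivative of $V_\sigma$, where
$$a=v+\omega Y\sigma-\kappa YP(f+\Lambda\sigma),\qquad\|a-v\|\le CL\sqrt K\,\|Y\|_F.$$
The trace term contributes $(1+O(\delta))n\|Y\|_F^2$, and the two determinants contribute $-(\frac12+o(1))n\|Y\|_F^2$. Since $KL^2=o(n)$, the second derivative is at least $\frac14(\|v\|^2+n\|Y\|_F^2)$.

We use three standard consequences for $\nu_\sigma$.

- The Brascamp–Lieb inequality [7] gives
$$\operatorname{Var}\Phi\le4\,\mathbb E|\nabla\Phi|^2,\tag{8}$$
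where the gradient is taken within the hyperplane $g_D=0$.
- By (8) and [10], an $a$-Lipschitz function satisfies $\mathbb E\exp(|\Phi-\mathbb E\Phi|/(Ca))\le2$.
- By log-concavity and Borell's lemma [6], a linear form with $\mathbb E\Phi^2\le a^2$ satisfies $\mathbb E\exp(|\Phi|/(Ca))\le2$.

Inequality (8) also holds when the potential is a convex combination of two functions $V_\sigma$.

### 4.2 The effect of changing signs

Define
$$\Gamma=\Lambda P-tI=(\omega-\kappa t)JP,\qquad Q=(\Lambda P\Lambda)^\circ=(t\omega J+\Gamma\Lambda)^\circ,$$
$$\psi=\Gamma f+Q\sigma-t\omega J^\circ\mathbf 1.$$
The part of $V_\sigma$ that depends on $\sigma$ is $\langle\sigma,tf+\Gamma f\rangle+\frac12\sigma'Q\sigma$. Consequently,
$$V_\sigma-V_{\sigma^I}=\sum_{i\in I}\ell_i-2\sigma_I'Q_{II}\sigma_I,\qquad\ell_i:=2\sigma_i(tx_i+\psi_i).\tag{9}$$

Let $\eta=L^{-3/2}$. On $\mathcal F_D$ we have
$$\|\Gamma\|+\|Q\|\le C\eta,\qquad\operatorname{Lip}(\psi)\le C\eta,\qquad\operatorname{Lip}(x)\le2,\qquad\|tx_D\|\le C\eta\sqrt s.\tag{10}$$
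The first and third bounds follow from the definitions. For the second, $\Gamma$ and $Q$ have Lipschitz constants $CL$ and $CL^{3/2}$ in the Frobenius norm of $J$. Thus $\operatorname{Lip}(\psi)\le CL\delta+CL^2\sqrt{K/n}$. For the fourth, subtracting $g_D=0$ from $g_{D\setminus\{i\}}\ge0$ gives $0\le x_i\le2\omega(J^\circ\mathbf 1_D)_i$ for $i\in D$.

On $\mathcal G$, every jump also satisfies
$$\|\psi\|_\infty\le C_1\eta\tag{11}$$
for an absolute constant $C_1$. Indeed,
$$\psi=\Gamma(f+\Lambda\sigma)-\operatorname{diag}(\Gamma\Lambda)\sigma+t\omega J^\circ(\sigma-\mathbf 1).$$
Up to signs, the entries of the first term are those of $(\omega-\kappa t)E(I+\kappa E)^{-1}\zeta$, which (4) controls. The entries of the second are at most $\|\Gamma\Lambda\|\le C\eta$. Up to signs, the entries of the third are those of $2t\omega E^\circ z$, which Lemma 2.1(b) and $\|E\|\le\delta$ control.

Call a family *regular* if some member has $\nu_\sigma(\|\psi_D\|\le C_1\eta\sqrt s)\ge\frac12$.

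**Lemma 4.2.** *Every member of a regular family satisfies*
$$\mathbb E_{\nu_\sigma}\big(\|tx_D\|^2+\|\psi_D\|^2\big)\le Cs/L^2.$$

*Proof.* For the member $\sigma$ in the definition, (8) and (10) give $\mathbb E\|\psi_D\|\le C\eta\sqrt s$. Any other member is $\sigma^I$ with $I\subseteq D$. By (9) and the Lipschitz bounds above, $V_\sigma-V_{\sigma^I}$ is $C\sqrt{sL}$-Lipschitz.

Interpolate linearly between these two potentials, keeping the function $\psi$ fixed. The derivative of $\mathbb E\|\psi_D\|$ is the covariance of $\|\psi_D\|$ with $V_\sigma-V_{\sigma^I}$. By (8), its magnitude is at most $C\eta\sqrt{sL}=C\sqrt s/L$. Replacing $\sigma$ by $\sigma^I$ in the definition of $\psi$ changes $\psi$ by at most $2\|Q\|\sqrt s$. This bounds the mean for every member, and (8) and (10) give the stated second moment. ∎

### 4.3 Log-concavity of the masses

**Lemma 4.3.** *In a regular family, $w_r\le Ce^{-\Delta^2/(8s)}w_{\lfloor s/2\rfloor}$ for every $r$.*

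*Proof.* First suppose that $s/4\le r\le3s/4$. Choose a member $\sigma$ with $r$ positive signs in $D$, and take all expectations under $\nu_\sigma$. Split $D$ into $D_+$ and $D_-$ by sign. Set
$$R_i=e^{\ell_i},\qquad R=(R_i)_{i\in D},\qquad\Sigma_\pm=\sum_{i\in D_\pm}R_i.$$

The coordinates within each of $D_\pm$ are exchangeable, and both sets have size at least $s/4$. Lemma 4.2 therefore gives $\mathbb E(tx_i)^2+\mathbb E\psi_i^2\le C/L^2$ for each $i\in D$. Since $x_i$ is linear and $\psi_i$ is $C\eta$-Lipschitz, the two exponential bounds of Section 4.1 give $\mathbb Ee^{cL|\ell_i|}\le C$. In particular,
$$\mathbb E\|R-\mathbf 1\|^2\le Cs/L^2.\tag{12}$$

For $i\in D_+$ and $j\in D_-$, equation (9) yields
$$\mathbb ER_i=\frac{W_{r-1}}{W_r},\qquad\mathbb ER_j=\frac{W_{r+1}}{W_r},\qquad\mathbb E\big[R_iR_je^{4Q_{ij}}\big]=1.\tag{13}$$
The last identity holds because reversing both signs leaves $r$ unchanged.

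The matrix $(e^{4Q_{ij}}-1)$ has norm at most $C\|Q\|$. Indeed, it differs from $4Q$ by a symmetric matrix whose absolute row sums are at most $C\|Q\|^2$. Summing the last identity in (13) and using (12), we get
$$\mathbb E[\Sigma_+\Sigma_-]\le r(s-r)+C\eta s.\tag{14}$$

Next, $-\operatorname{Cov}(\Sigma_+,\Sigma_-)\le\frac14\operatorname{Var}(\Sigma_+-\Sigma_-)$, and
$$\nabla(\Sigma_+-\Sigma_-)=2t\,\nabla\sum_{i\in D}x_i+2t\sum_{i\in D}(R_i-1)\nabla x_i+2\sum_{i\in D}R_i\nabla\psi_i.$$
The first term is small because of the tie. On $g_D=0$ we have $\sum_Dx_i=\omega\mathbf 1_D'J^\circ\mathbf 1_D$, so this term has norm at most $2|t|\omega s/\sqrt n\le C\eta\sqrt s$. By (10), the other two terms have norms at most $C\sqrt L\,\|R-\mathbf 1\|$ and $C\eta\|R\|$. Thus (8) and (12) give
$$-\operatorname{Cov}(\Sigma_+,\Sigma_-)\le Cs/L.\tag{15}$$

For large $n$, equations (13)–(15) imply
$$r(s-r)\frac{W_{r-1}W_{r+1}}{W_r^2}=\mathbb E\Sigma_+\,\mathbb E\Sigma_-\le r(s-r)+\frac s2.$$
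Including the binomial coefficients, and noting that $s\ge2$ in this case, we obtain
$$\frac{w_{r-1}w_{r+1}}{w_r^2}\le\frac{r(s-r)+s/2}{(r+1)(s-r+1)}\le1-\frac1{s/2+1}\le e^{-1/s}.$$
So $\log w_r+(r-s/2)^2/(2s)$ is concave on this range. By (7) it is largest at the center, which proves the claim there.

Outside this range, $|\Delta|>s/2$. Jensen's inequality, (9) and Lemma 4.2 give $W_{\lfloor s/2\rfloor}/W_r\ge e^{-Cs/L}$. Also, $\binom sr\le2^se^{-\Delta^2/(2s)}$ and $\binom s{\lfloor s/2\rfloor}\ge2^s/(s+1)$. Hence
$$w_r/w_{\lfloor s/2\rfloor}\le(s+1)e^{Cs/L-\Delta^2/(2s)}\le Ce^{-\Delta^2/(8s)}.\qquad∎$$

*Proof of Theorem 4.1.* It suffices to consider jumps with $|t|\le t_0$ and $(f,J)\in\mathcal F_D$, since there are no others on $\mathcal G$.

In a family that is not regular, at least half the mass of every member violates (11). By Lemma 3.1, the expected number of jumps in such families is at most twice the expected number violating (11). This is at most $2(K+1)^2\mathbb P(\mathcal G^c)\le Cn^{-3}$.

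For regular families, combine Lemma 3.1, Lemma 4.3 and the first bound of Lemma 3.2. The expected number of jumps with $\Delta>C_2\sqrt{L|D|}$ is at most $Ct_0K^3e^{-C_2^2L/8}$. This is below $n^{-3}$ for a large constant $C_2$. ∎

## 5 The number of attained levels

One further estimate is needed, on the number of coordinates in a jump.

**Lemma 5.1.** *With probability at least $1-n^{-2}$, every jump has $|D|\le CL(1+K/k_*)^2$.*

*Proof.* Consider a jump on $\mathcal G$, and put $m=\lceil|D|/2\rceil$. By (6), some $M\subseteq D$ of size $m$ has all its margins at most $\theta=C\sqrt{mL}/k_*$. Round $t$ to a point $t'$ of a grid of mesh $\theta/K$ in $[-t_0,t_0]$. The grid has at most $n^3$ points. The vectors $\sigma$ and $\sigma^{\{i\}}$, $i\in M$, are all within $4\theta$ of maximizing $\mathcal H_{t'}$.

For $v\in\{\pm1\}^M$, let $q(v)$ be the maximum of $\mathcal H_{t'}-\langle\zeta_M,v\rangle$ over sign vectors equal to $v$ on $M$. It does not depend on $\zeta_M$. For $v=\sigma_M$ we obtain
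$$|2v_i\zeta_i+q(v)-q(v^{\{i\}})|\le4\theta\qquad(i\in M).$$
Given $E$ and the other entries of $\zeta$, this confines $\zeta_M$ to $2^m$ cubes of side $4\theta$. Its conditional density is at most $1$ when $\|E\|\le\delta$. The probability for a given $m$ is therefore at most
$$n^3\binom Km(8\theta)^m\le n^3\Big(\frac{CK}{k_*}\sqrt{\frac Lm}\Big)^m.$$
Sum over $m\ge C_3L(1+K/k_*)^2$ with $C_3$ large. ∎

*Proof of Theorem 1.1.* On $\mathcal G$, $N-1$ is at most the number of jumps, and always $N\le K+1$. Theorem 4.1 and Lemmas 3.1 and 3.2 give
$$\mathbb EN\le2+C\sqrt L\int_{-t_0}^{t_0}\sum_{\sigma,D}\sqrt{|D|}\ \mathsf m_{t,\sigma,D}(J\text{ typical})\,dt\le CL^{7/2}k_*.$$
This proves (a).

The first two inequalities in (b) are Theorem 4.1 and Lemma 5.1. Together they bound every gap by $CL(1+K/k_*)$. The levels $0$ and $K$ are attained, so the gaps sum to $K$, and the lower bound on $N$ follows. ∎

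## 6 Conclusions

We have determined, up to logarithmic factors, how many trimmed Lasso estimators between the Lasso and oracle least squares are available to concave separable penalties. Once $K$ is much larger than $L^{7/2}k_*$, almost none are. This happens even though the Gram matrix on the true support tends to the identity and every one of these estimators has the correct support.

Several questions remain. The powers of $L$ are not optimized. Lemma 4.3 uses exchangeability of the signal magnitudes, so arbitrary deterministic magnitudes are not covered. We also do not count levels above $K$. There a change of level can set a coefficient to zero, and the sign symmetry of Section 3.1 is lost.

## Appendix A. Additional proofs

### Proof of Lemma 2.1

Constants in this proof do not depend on $C_0$. Let $K_1=\lfloor c_1n/\lambda^2\rfloor$ with $c_1$ small, so that $K_1\ge2K$ for large $n$. The events discarded below have total probability at most $n^{-5}$. By Gaussian tail bounds we may assume
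$$\|X'\varepsilon\|_\infty\le C\sqrt L,\quad\|\varepsilon\|^2\le2n,\quad\max_j\big|\|X_j\|^2-1\big|\le C\sqrt{L/n},\quad\min_{i\in A}\beta_i^0\ge C_0\lambda.$$
By [16, Theorem 1], except with probability $Ce^{-cn}$,
$$\|Xh\|\ge\tfrac14\|h\|-9\sqrt{L/n}\,\|h\|_1\quad\text{for all }h.\tag{16}$$

*Step 1: the Euclidean error.* We follow the usual Lasso argument [4]. Let $\beta$ be a solution at a level $k\le K_1$, with unpenalized set $S$. Put $h=\beta-\beta^0$ and $M=A\cup S$. Comparing $\beta$ with $\beta^0$, and using $T_k(\beta^0)\le\|\beta^0_{S^c}\|_1$ and $\|X'\varepsilon\|_\infty\le\lambda/2$, gives
$$\|Xh\|^2\le\lambda(3\|h_M\|_1-\|h_{M^c}\|_1).$$
Thus $\|h\|_1\le4\sqrt{|M|}\,\|h\|$. For small $c_1$, (16) yields
$$\|h\|\le8\|Xh\|\le C\lambda\sqrt{K+k}\le\sqrt n-1.\tag{17}$$

*Step 2: leaving out one coordinate.* Fix $j$, a level $k'\le K_1$ and an integer $a$ with $|a|\le\sqrt n$. Consider the trimmed problem at level $k'$ with design $X_{-j}$, signal $\beta^0_{-j}$ and noise $\tilde\varepsilon=\varepsilon-aX_j$. Let $h(a)$ be the error of a solution, chosen measurably from these data.

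The noise $\tilde\varepsilon$ is independent of $X_{-j}$ and has coordinate variance at most $2$. We may therefore assume $\|\tilde\varepsilon\|\le2\sqrt n$ and $\|X_{-j}'\tilde\varepsilon\|_\infty\le\lambda/2$, so that (17) applies to $h(a)$. Given the reduced data, $X_j$ is Gaussian with mean $-a\tilde\varepsilon/(n+a^2)$ and covariance $I/(n+a^2)$. A union bound gives, for all $j,k',a$,
$$|X_j'X_{-j}h(a)|\le C\lambda\sqrt{(K+k')/n}\,(|a|+\sqrt L).$$

For real $a$, the only term of the reduced objective involving both $a$ and the error $\tilde h$ is $aX_j'X_{-j}\tilde h$. Hence $X_j'X_{-j}h(a)$ is nonincreasing in $a$, for any choice of minimizers. The actual vector $h_{-j}$ is a minimizer for $a=h_j$ and $k'=|S\setminus\{j\}|$. Comparison with the nearest integers strictly on either side of $h_j$ gives
$$|X_j'X_{-j}h_{-j}|\le C\lambda\sqrt{(K+k)/n}\,(|h_j|+\sqrt L).\tag{18}$$

*Step 3: signs and support.* Put $d_j=X_j'(y-X\beta)$, so that $|d_j|\le\lambda$. For small $c_1$, (18) implies
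$$|d_j+h_j|\le\tfrac12|h_j|+C\sqrt L.$$
Thus $|h_j|\le3\lambda$. If $j\notin A\cup S$ and $h_j\ne0$, then $d_j=\lambda\operatorname{sgn}(h_j)$, which contradicts the same inequality. On $A$ we have $\beta_j\ge(C_0-3)\lambda>3\lambda$. For $k\le K$, it follows that $S\subseteq A$, and that $\beta$ is positive on $A$ and zero elsewhere. In particular, $Z_k\ge F(S)$.

The bound $|h_j|\le3\lambda$ also holds when (2) is minimized jointly over $\beta$ and the $k$-subsets $S$. The same proof applies: the penalty changes by at most $\lambda\|h\|_1$, we have $|d_j|\le\lambda$, and fixing one coordinate leaves a problem of the same form. This joint minimizer is therefore positive, so $Z_k\le\min_{|S|=k}F(S)$. The minimizing set is almost surely unique because $b$ has a density given $G$. This proves (a).

*Step 4: the remaining claims.* For $k\le K$, (18) gives $\|(G-I)h_A\|_\infty\le C\lambda^2\sqrt{K/n}$. The optimality conditions give
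$$(G-I)h_A=-E(X_A'\varepsilon-\lambda\mathbf 1_{A\setminus S_k}).$$
Subtracting the identity at level $K$ proves (b).

For $1\le k\le K$, testing level $k$ with $\beta^{k-1}$ gives $Z_{k-1}-Z_k\ge(C_0-3)\lambda^2$. For $K<k\le K_1$, testing level $k-1$ with a solution at level $k$ gives $Z_{k-1}-Z_k\le3\lambda^2$. For $k>K_1$, we have $Z_K-Z_k\le n\le C\lambda^2(k-K)$. This proves (c) when $C_0$ is large. ∎

### Proof of Lemma 2.4

Fix $M$ of size $m$. By the Schur complement formula, $(G^{-1})_{MM}=W^{-1}$, where $W$ has the law of $U'U$ for an $(n-K+m)\times m$ matrix $U$ with independent $N(0,1/n)$ entries. Put $\alpha=(n-K+m)/n$.

The singular values of $U$ lie within $(\sqrt m+v)/\sqrt n$ of $\sqrt\alpha$, except with probability $2e^{-v^2/2}$ [8]. A union bound gives $\|W-\alpha I\|\le C\sqrt{mL/n}$ for every $M$. Hence, in operator norm,
$$W^{-1}=\alpha^{-1}I-\alpha^{-2}(W-\alpha I)+O(mL/n).\tag{19}$$
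This proves (a) and the bound on $\|E\|$.

For (b), split $M$ into halves $M_1,M_2$, and put $q=|M_1||M_2|$. Condition on $U_{M_1}$, assuming that its Gram matrix is at least $I/2$. The $q$ entries of $W_{M_1M_2}$ then have joint density at most $n^{q/2}$. An $\ell_1$ ball of radius $v$ in $\mathbb R^q$ has volume at most $(2ev/q)^q$. The absolute sum of these entries is therefore at least $q/(2e^2\sqrt n)$, except with probability $e^{-q}$.

For $m\ge CL$, this permits a union bound over $M$. The remainder in (19) contributes at most $Cm^{5/2}L/n=o(m^2/\sqrt n)$ to the absolute sum. Consequently, for every $\sigma$, the matrix $Y=\sqrt n\,(\sigma_i\sigma_jE^\circ_{ij})_{i,j\in M}$ satisfies
$$\|Y\|\le C\sqrt{mL},\qquad\sum_{i\in M_1,\,j\in M_2}|Y_{ij}|\ge cm^2.$$

We finish by random selection, as in the study of one-sided discrepancy [5]. Let $\pi=c_2/L$. Form $I_1\subseteq M_1$ by keeping each index independently with probability $\pi$, and set $a_j=\sum_{i\in I_1}Y_{ij}$. Then form $I_2\subseteq M_2$ by keeping each index with $a_j>0$ independently with probability $\pi$. Put $I=I_1\cup I_2$.

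Since $Y$ has zero diagonal, each diagonal block contributes at least $-\pi^2m\|Y\|$ to $\mathbb E\,\mathbf 1_I'Y\mathbf 1_I$. The cross terms contribute $\pi\sum_{j\in M_2}\mathbb E(|a_j|+a_j)$. Thus
$$\mathbb E\,\mathbf 1_I'Y\mathbf 1_I\ge\pi\sum_{j\in M_2}\mathbb E|a_j|-3\pi^2m\|Y\|.$$

Let $I_3$ be the symmetric difference of $I_1$ and an independent copy. Given its size, $I_3$ is a uniform subset of $M_1$. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give, for $\pi m\ge1$,
$$\mathbb E|a_j|\ge c\,\mathbb E\Big(\sum_{i\in I_3}Y_{ij}^2\Big)^{1/2}\ge c\,\frac{\mathbb E\sqrt{|I_3|}}{|M_1|}\sum_{i\in M_1}|Y_{ij}|\ge c\sqrt{\frac\pi m}\sum_{i\in M_1}|Y_{ij}|.$$
For small $c_2$, we conclude that $\mathbb E\,\mathbf 1_I'Y\mathbf 1_I\ge c(\pi m)^{3/2}$. As $\mathbb E|I|\le\pi m$, some nonempty $I$ has $\mathbf 1_I'Y\mathbf 1_I\ge\frac c2\sqrt{\pi m}\,|I|$. This is (b). ∎
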